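\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\bN}{\mathbf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\loss}{\ell_{\log}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\id}{\mathrm{id}}
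\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Erep}{E_{\mathrm{rep}}}
\newcommand{\hp}{\widehat p}
\newcommand{\hf}{\widehat f_\lambda}
\newcommand{\tf}{\widetilde f_\lambda}
\newcommand{\hK}{\widehat K_n}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\diag}{diag}

\title[When One Inequality Is Enough]{When One Inequality Is Enough:\\
A Short Proof of Fresh-Symbol Margin Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Template tasks test whether a learned rule survives a renaming of symbols.
Guan and Bradic proved that, on a string with fresh symbols, kernel logistic
regression stays close to an ideal classifier defined on templates. Their
error bound is the minimum of five collision-graph certificates. We give a
short proof of this theorem with the same hypotheses and constants. The main
step is a deterministic estimate, valid for every sample, that follows from
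the monotonicity of the sigmoid and the maximization of a parabola. It replaces
the curvature analysis of the original proof and makes all concentration over
pairs of training strings unnecessary. What remains random is one average of
independent variables per template. The estimate also improves the training
term in four of the certificates from order $\lambda^{-2}$ to order
$\lambda^{-3/2}$ for a small ridge parameter $\lambda$.
\end{abstract}

\maketitle

\section{Introduction}

A classifier that has learned to separate the patterns $\alpha\beta\alpha$ and
$\alpha\beta\beta$ should label the string \texttt{PQP} correctly even if it
has never seen \texttt{P} or \texttt{Q}. Boix-Adser\`a et al.~\cite{Boix}
formalized this requirement through template tasks and proved that kernel ridge
regression with a transformer kernel meets it. The reason is symmetry. A kernel
that ignores token names takes a single value on all pairs of strings drawn
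from two given templates, except when the strings accidentally share a token.

Guan and Bradic~\cite{GB} treated the logistic loss. They record the accidental
overlaps in a collision graph and bound the distance from the learned score to
an ideal template score by the least of five certificates. Their proof uses
Fenchel duality, an ellipsoidal estimate in the metric of the dual curvature,
block identities for that metric, concentration along edge colorings, and two
Hoeffding decompositions.

In this work we show that the theorem, with all five certificates, needs none
of these tools.

\subsection{Our contributions}

Let $K_*$ bound the kernel, and let $A_\Delta$ be the measure of train--train
collisions from~\cite{GB}, recalled in \eqref{eq:A}.

\medskip\noindent
\textbf{Informal theorem.}
\emph{For every sample, the learned and ideal scores differ by at most
$K_*A_\Delta/(8\lambda^2)$ plus a weighted average of the kernel errors between
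the test string and the training strings. Concentration of these test errors
alone validates all five certificates.}
\medskip

The constant $1/8$ is what shortens the proof. The usual stability argument
gives $1/4$, which suffices for four certificates. The fifth, the
curvature-spectral certificate, has $1/8$, at the price of a spectral condition
and a term that bounds block averages of the Gram error. We obtain $1/8$ without
either. The ideal logistic weights are at most $\frac12+K_*/(8\lambda)$, and
their excess over $\frac12$ is cancelled exactly by a quadratic term that the
usual argument discards.

Theorem~\ref{thm:main} below is Main Theorem~1 of~\cite{GB}, including its
margin conclusion. It is proved in Appendix~\ref{app:proof}, and the only
results quoted are the Chernoff and Bernstein inequalities for independent
sums. Main Theorem~2 of~\cite{GB} is a separate statement about the size of the
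certificate. We do not use it, but include a proof in Appendix~\ref{app:ew} for
completeness.

\subsection{Related work}

\textbf{Fresh-symbol generalization.}
Template tasks, token symmetry and the block approximation of the Gram matrix
come from~\cite{Boix}. Lazi\'c et al.~\cite{Lazic} study how the embeddings of
unseen tokens collapse during training. The closest work is~\cite{GB}, which
contains the only earlier proof of the theorem known to us. We take from it the
collision graph, the row bound \eqref{eq:action}, the corrected comparison
matrix, and the comparison argument for the ideal margin. Inequality
\eqref{eq:quarter} is the core of their degree-action stability lemma. They also
note that the terms $D_\bullet$ of Appendix~\ref{app:budgets} enter their bounds
by addition of a nonnegative quantity.

\textbf{Perturbation of kernel methods.}
Stability under a change of kernel has been studied in terms of the norm of the
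Gram error~\cite{CMT} and the uniform distance between kernels~\cite{CXZ}. Our
comparison function combines the coefficients of an approximate problem with
the true features. This is the dual recovery construction of Zhang et
al.~\cite{Zhang}, developed further in~\cite{Yang}. Lemma~\ref{lem:stability} is
a standard monotonicity inequality, and versions of it occur in both
\cite{Zhang} and~\cite{GB}. Our contribution is to combine it with the weight
bound to obtain Theorem~\ref{thm:plugin}, and to deduce the five certificates
without concentration over pairs.

\section{Problem setup and residual analysis}\label{sec:setup}

Fix a finite or countable vocabulary $\cV$, a finite set $\cW$ of wildcards, and
templates $z_1,\dots,z_r\in(\cV\cup\cW)^k$ with labels $y\in\{\pm1\}^r$. Write
$W_b$ for the wildcards of $z_b$ and $L_b$ for its literal tokens. An admissible
substitution is an injection $s:W_b\to\cV\setminus L_b$. The resulting strings
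$\sub(z_b,s)$ form the class $\cX_b$. Those for which $s(W_b)$ avoids
$\bigcup_cL_c$ are \emph{globally fresh} and form $\cX_b^{\fr}$. Substitutions
$s,s'$ for $z_b,z_c$ are a \emph{fresh pair} if $s(W_b)$, $s'(W_c)$ and
$L_b\cup L_c$ are pairwise disjoint. Otherwise the two strings \emph{collide}.

Let $K$ be a positive semidefinite kernel on strings, with RKHS $\cH$. It is
\emph{token-symmetric} if it is unchanged when one permutation of $\cV$ is
applied to both arguments. Any two fresh pairs for $z_b,z_c$ differ by a
permutation fixing $L_b\cup L_c$, so such a kernel has a common value $N_{bc}$
on them.

The $n$ observations are independent. The $i$th has template $\tau(i)=b$ with
probability $p_b$, a random admissible substitution $S_i$ whose law depends only
on $b$, string $X_i=\sub(z_b,S_i)$, and label $Y_i=y_b$.

\begin{assumption}[Standing assumptions of~\cite{GB}]\label{ass}
The classes $\cX_b$ are disjoint, $p_{\min}:=\min_bp_b>0$, the kernel is
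token-symmetric, $\bN=(N_{bc})$ is defined and positive definite, and
$K_*:=\sup_xK(x,x)<\infty$.
\end{assumption}

All kernel values lie in $[-K_*,K_*]$, so any two differ by at most
$L_*:=2K_*$. Put
\[
 n_b:=|\{i:\tau(i)=b\}|,\quad \hp_b:=n_b/n,\quad Q:=\diag(\hp),\quad
 \Erep:=\{\hp_b\ge p_b/2\text{ for all }b\}.
\]
Let $\loss(t):=\log(1+e^{-t})$ and $\sigma(t):=1/(1+e^{-t})$, so that
$\loss'(t)=-\sigma(-t)$ and $0<\sigma'\le\frac14$. For $\lambda>0$, the
estimator $\hf\in\cH$ and the ideal score vector $g\in\R^r$ minimize,
respectively,
\[
 \frac1n\sum_i\loss(Y_if(X_i))+\frac\lambda2\|f\|_\cH^2
 \qquad\text{and}\qquad
 \Phi(g):=\sum_b\hp_b\loss(y_bg_b)+\frac\lambda2g^\top\bN^{-1}g .
\]
The ideal score of $x\in\cX_a^{\fr}$ is $S_\lambda^{\id}(x):=g_a$. The ideal
weights are $\theta_b:=\sigma(-y_bg_b)\in(0,1)$, and the equation
$\nabla\Phi(g)=0$ reads
\begin{equation}\label{eq:ideal}
 \lambda g_b=\sum_cN_{bc}\,\hp_c\,y_c\theta_c\qquad(1\le b\le r).
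\end{equation}
We need two properties of this finite problem.

\begin{proposition}\label{prop:ideal}
\textup{(i)} For every $\lambda>0$ we have
$\max_b\theta_b\le\frac12+K_*/(8\lambda)$.

\textup{(ii)} For every $\Gamma\ge0$ there is $\lambda_\Gamma^{\id}>0$,
determined by $\Gamma,p_{\min},\bN,y$, such that $\min_by_bg_b>\Gamma$ on
$\Erep$ whenever $\lambda<\lambda_\Gamma^{\id}$.
\end{proposition}

The empirical and ideal problems can be written as one equation. Given an
$n\times n$ matrix $G\succeq0$, call $\alpha\in\R^n$ a \emph{residual vector}
of $G$ if
\begin{equation}\label{eq:residual}
 \alpha_i=\one\{Y_i=1\}-\sigma\Bigl(\frac{(G\alpha)_i}{\lambda n}\Bigr)
 \qquad(1\le i\le n).
\end{equation}
One always exists. Indeed, write $G$ as the Gram matrix of vectors $\phi_i$ and
let $f$ minimize the ridge logistic objective with these features. The gradient
vanishes at $f$, so $f=(\lambda n)^{-1}\sum_i\alpha_i\phi_i$ with
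$\alpha_i=Y_i\sigma(-Y_i\langle f,\phi_i\rangle)$, and this is
\eqref{eq:residual}. The next lemma compares two residual vectors. With $G=G'$
it also shows uniqueness.

\begin{lemma}\label{lem:stability}
Let $\alpha,\alpha'$ be residual vectors of $G,G'\succeq0$, and let
$h:=\alpha-\alpha'$. Then
\begin{equation}\label{eq:energy}
 4\lambda n\|h\|_2^2+h^\top Gh\le\|h\|_2\,\|(G-G')\alpha'\|_2 .
\end{equation}
In particular, whenever $\|w\|_\infty\le K_*$,
\begin{equation}\label{eq:quarter}
 \frac{|w^\top h|}{\lambda n}
 \le\frac{K_*}{4\lambda^2}\,\frac{\|(G-G')\alpha'\|_2}{n^{3/2}} .
\end{equation}
\end{lemma}

From now on, $\widehat\alpha$ and $\alpha$ denote the residual vectors of
$\hK:=(K(X_i,X_j))_{i,j}$ and $M_n:=(N_{\tau(i)\tau(j)})_{i,j}$. By
\eqref{eq:ideal}, the vector $(y_{\tau(i)}\theta_{\tau(i)})_i$ solves
\eqref{eq:residual} for $M_n$, so it equals $\alpha$. For $x\in\cX_a^{\fr}$, put
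$k_x:=(K(x,X_i))_i$ and $m_a:=(N_{a\tau(i)})_i$. Then
\begin{equation}\label{eq:scores}
 \hf=\frac1{\lambda n}\sum_i\widehat\alpha_iK(X_i,\cdot),\qquad
 \hf(x)=\frac{k_x^\top\widehat\alpha}{\lambda n},\qquad
 S_\lambda^{\id}(x)=\frac{m_a^\top\alpha}{\lambda n}.
\end{equation}

\section{Collision-Graph Control of the Logistic Score}\label{sec:graph}

The two scores differ because of the errors $\Delta:=\hK-M_n$ and
$\zeta:=k_x-m_a$. Let $\bar\zeta_b$ be the average of $\zeta_i$ over
$\tau(i)=b$, taken to be $0$ if $n_b=0$.

\begin{definition}[Collision graph~\cite{GB}]
Set $X_0:=x$. For distinct $i,j\in\{0,\dots,n\}$, let $\mathsf C_{ij}$ be the
indicator that $X_i$ and $X_j$ collide. For $i\ge1$, let
$d_i:=\sum_{j\notin\{0,i\}}\mathsf C_{ij}$, and write $d=(d_1,\dots,d_n)$.
\end{definition}

By the definition of $\bN$, we have $|\zeta_i|\le L_*\mathsf C_{0i}$ and
$|\Delta_{ij}|\le L_*\mathsf C_{ij}$ for $i\ne j$. Also
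$|\Delta_{ii}|\le\delta_*:=\max_b|K(x_b,x_b)-N_{bb}|$, where by symmetry the
choice of $x_b\in\cX_b$ is immaterial. Define
\begin{equation}\label{eq:A}
 A_\Delta:=\min\Bigl\{\frac{\|\Delta\|_{\op}}n,\
 \frac{\delta_*}n+\frac{L_*\|d\|_2}{n^{3/2}}\Bigr\}.
\end{equation}
Since $\|w\|_2\le\sqrt n\|w\|_\infty$ and
$|(\Delta w)_i|\le(\delta_*+L_*d_i)\|w\|_\infty$,
\begin{equation}\label{eq:action}
 \|\Delta w\|_2\le n^{3/2}A_\Delta\|w\|_\infty\qquad(w\in\R^n).
\end{equation}

We now state the two results. The first is deterministic. It compares the
estimator with the function that has the ideal coefficients and the true
features,
\[
 \tf:=\frac1{\lambda n}\sum_i\alpha_iK(X_i,\cdot).
\]

\begin{theorem}[Deterministic transfer]\label{thm:plugin}
Under Assumption~\ref{ass}, for every sample and every $\lambda>0$,
\begin{equation}\label{eq:plugin}
 \|\hf-\tf\|_\cH\le\frac{\sqrt{\min\{K_*,4\lambda\}}}{8\lambda^2}\,A_\Delta .
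\end{equation}
Consequently, for every $x\in\cX_a^{\fr}$,
\begin{equation}\label{eq:transfer}
 |\hf(x)-S_\lambda^{\id}(x)|
 \le\min\Bigl\{\frac{K_*}{8\lambda^2},\frac{\sqrt{K_*}}{4\lambda^{3/2}}\Bigr\}A_\Delta
 +\frac1\lambda\sum_b\hp_b\theta_b|\bar\zeta_b| .
\end{equation}
\end{theorem}

The first term accounts for all train--train collisions, with no smallness
condition. The second involves only the test string, and given $\tau$ each
$\bar\zeta_b$ is an average of independent variables.

\begin{remark}[The constant $1/8$ is optimal]
Take one template, consisting of one wildcard, with label $+1$. Let
$K(x,x')=1+\epsilon\one\{x=x'\}$ with $\epsilon>0$, and suppose that
$x,X_1,\dots,X_n$ are distinct. Then $\zeta=0$ and $A_\Delta=\epsilon/n$. The
two residual vectors are constant, with values $c$ and $\theta$ solving
$c=\sigma(-(1+\epsilon/n)c/\lambda)$ and $\theta=\sigma(-\theta/\lambda)$. As
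$\lambda\to\infty$, the score error is
$(\theta-c)/\lambda\sim A_\Delta/(8\lambda^2)$, and $K_*=1+\epsilon$ can be
arbitrarily close to $1$.
\end{remark}

The second result is the theorem of Guan and Bradic. On $\Erep$, let
\[
 B_\lambda^\sharp(x,\delta):=
 \min\{B_{\rm cs},B_{\rm deg},B_{\rm bd},B_{\rm anova},B_{\rm bf}\}
\]
be the least of their five certificates, which are recalled in
Appendix~\ref{app:budgets}. Off $\Erep$ it is $+\infty$.

\begin{theorem}[Fresh-symbol margin transfer]\label{thm:main}
Under Assumption~\ref{ass}, fix $x\in\cX_a^{\fr}$, $\lambda>0$ and
$\delta\in(0,1)$. With probability at least $1-re^{-np_{\min}/8}-\delta$, the
event $\Erep$ occurs and
\[
 |\hf(x)-S_\lambda^{\id}(x)|\le B_\lambda^\sharp(x,\delta).
\]
On the same event, if $\varepsilon\ge0$, $s>0$ and
$\lambda<\lambda_{\varepsilon+s}^{\id}$, then
$B_\lambda^\sharp(x,\delta)\le s$ implies $y_a\hf(x)>\varepsilon$.
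\end{theorem}

\section{Discussion}

Four of the five certificates are relaxations of the single inequality
\eqref{eq:transfer}. The bias--fluctuation certificate comes from
Lemma~\ref{lem:stability} applied through one intermediate matrix. The geometry
of the training graph enters through the action terms $A_\Delta$ and
$A_\Delta^\circ$. The block-average envelopes and the spectral denominator can
be deleted from the certificates, and the confidence level
$\log((11r^2+5r)/\delta)$ can be lowered to $\log(3r/\delta)$.

Our argument concerns binary labels and a fixed kernel. We do not revisit the
multiclass, prompting or infinite-width results of~\cite{GB}. The example above
shows that \eqref{eq:transfer} is sharp for large $\lambda$, and we make no such
claim for the rate $\lambda^{-3/2}$ at small $\lambda$.

\appendix

\section{Certificate budgets}\label{app:budgets}

Condition on a template assignment $\tau$ in $\Erep$, fix $x\in\cX_a^{\fr}$,
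and set $u:=\log((11r^2+5r)/\delta)$. The definitions below are those of
\cite[Appendices C and F]{GB}.

\subsection{Collision probabilities and test envelopes}

Let $X^{(b)}$ be a random training string of template $b$, and let $p_{b,t}$ be
the probability that its substitution uses the token $t$. By the union bound,
\[
 q_{bc}:=\min\Bigl\{1,\sum_{t\in L_c}p_{b,t}+\sum_{t\in L_b}p_{c,t}
 +\sum_{t\in\cV}p_{b,t}p_{c,t}\Bigr\},\qquad
 q_{bx}:=\min\Bigl\{1,\sum_{t\text{ occurs in }x}p_{b,t}\Bigr\}
\]
bound the probabilities that $X^{(b)}$ collides with an independent $X^{(c)}$
and with $x$. The second bound uses that the wildcard tokens of $x$ avoid $L_b$.

Let $\nu_b$ and $\omega_b^2$ be the mean and variance of $K(x,X^{(b)})-N_{ab}$,
and let $R_b$ be the sup norm of this variable after centering. With
$D_{\rm B}$ the Bernoulli relative entropy, define
\[
 U_{\KL}(N,q,u):=\inf\{p\in[q,1]:ND_{\rm B}(p\|q)\ge u\},
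\]
with value $1$ if the set is empty. Put
\[
 U_b:=U_{\KL}(n_b,q_{bx},u),\qquad X_\star:=\sum_b\hp_bU_b,\qquad
 V_b:=\sqrt{\frac{2\omega_b^2u}{n_b}}+\frac{2R_bu}{3n_b}.
\]

\subsection{The corrected target}

Let $N^\circ_{bc}:=\E K(X^{(b)},X^{(c)})$, the two strings being independent
also when $b=c$. This is the Gram matrix of the mean features
$\E K(X^{(b)},\cdot)$, so $M_n^\circ:=(N^\circ_{\tau(i)\tau(j)})_{i,j}\succeq0$.
Kernel errors vanish without a collision and never exceed $L_*$, so
\begin{equation}\label{eq:bias}
 |N^\circ_{bc}-N_{bc}|\le L_*q_{bc},\qquad|\nu_b|\le L_*q_{bx}.
\end{equation}
Let $\alpha^\circ$ be the residual vector of $M_n^\circ$. For this matrix the
right side of \eqref{eq:residual} depends on $i$ only through $\tau(i)$, so we
may write $|\alpha_i^\circ|=\theta^\circ_{\tau(i)}\in(0,1)$. With
$Q_q:=(q_{bc})$, set
\begin{gather*}
 A_\Delta^\circ:=n^{-3/2}\|(\hK-M_n^\circ)\alpha^\circ\|_2,\\
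 B_{\rm bias}:=\frac{K_*L_*}{4\lambda^2}\|Q^{1/2}Q_qQ^{1/2}\|_{\op}
 +\frac{L_*}\lambda\Bigl(\sum_b\hp_bq_{bx}^2\Bigr)^{1/2}.
\end{gather*}

\subsection{The five budgets}

The certificates are
\begin{align*}
 B_{\rm cs}&:=\frac{K_*E_*+(K_*+2L_*\sqrt{X_\star})A_\Delta}
   {8\lambda^2(1-\gamma)}+\frac{L_*X_\star}\lambda
   \qquad(+\infty\text{ if }\gamma\ge1),\\
 B_{\rm deg}&:=\frac{K_*A_\Delta}{4\lambda^2}+\frac{L_*X_\star}\lambda,\\
 B_{\rm bd}&:=\frac{K_*A_\Delta}{4\lambda^2}+\frac{D_{\rm bd}}{\lambda^2}
   +\frac{L_*}\lambda\sum_b\hp_b\theta_bU_b,\\
 B_{\rm anova}&:=\frac{K_*A_\Delta}{4\lambda^2}+\frac{D_{\rm anova}}{\lambda^2}
   +\frac1\lambda\sum_b\hp_b\theta_b(|\nu_b|+V_b),\\
 B_{\rm bf}&:=\frac{K_*A_\Delta^\circ}{4\lambda^2}+\frac{D_{\rm bf}}{\lambda^2}
   +\frac1\lambda\sum_b\hp_b\theta_b^\circ V_b+B_{\rm bias}.
\end{align*}
Here
$\gamma:=\|(4\lambda nI+M_n)^{-1/2}\Delta(4\lambda nI+M_n)^{-1/2}\|_{\op}$. The
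quantity $E_*$ is a maximum, and each $D_\bullet$ a sum with nonnegative
weights, of nonnegative envelopes for block averages of the Gram error. Their
formulas do not matter here: \emph{we prove Theorem~\ref{thm:main} for arbitrary
nonnegative values of $E_*$, $\gamma$, $D_{\rm bd}$, $D_{\rm anova}$ and
$D_{\rm bf}$, including zero.}

For comparison with~\cite{GB}, their test envelopes $T_b$,
$T_{bx}^{\rm anova}$, $T_{bx}^{\rm bf}$ are $L_*U_b$, $|\nu_b|+V_b$, $V_b$. They
define the weights through the minimizer $c_G$ of a strictly convex entropy
dual, whose stationarity equation is
\[
 \log\frac{c_i}{1-c_i}+\frac{Y_i}{\lambda n}\sum_jG_{ij}Y_jc_j=0 .
\]
This is \eqref{eq:residual} for the vector $(Y_ic_i)_i$. Hence their
$|\beta_b|$ and $|\beta_b^\circ|$ are our $\theta_b$ and $\theta_b^\circ$.

\section{Proof machinery for the main theorem}\label{app:proof}

\subsection{Proofs of the deterministic estimates}

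\begin{proof}[Proof of Proposition~\ref{prop:ideal}]
(i) Cauchy--Schwarz gives $g_b^2\le N_{bb}\,g^\top\bN^{-1}g$. By
\eqref{eq:ideal} and the inequality $t\sigma(-t)\le t/2$, valid for all real
$t$,
\[
 \|g\|_\infty^2\le K_*\,g^\top\bN^{-1}g
 =\frac{K_*}\lambda\sum_b\hp_b\,y_bg_b\,\sigma(-y_bg_b)
 \le\frac{K_*}{2\lambda}\|g\|_\infty .
\]
Thus $\theta_b\le\frac12+\frac14|g_b|\le\frac12+K_*/(8\lambda)$.

(ii) On $\Erep$, for each $b$,
\[
 \tfrac12p_{\min}\loss(y_bg_b)\le\Phi(g)\le\Phi(\lambda^{-1/4}y)
 =\loss(\lambda^{-1/4})+\tfrac12\sqrt\lambda\,y^\top\bN^{-1}y .
\]
The right side tends to $0$ with $\lambda$. Once it is below
$\frac12p_{\min}\loss(\Gamma)$, we have $y_bg_b>\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Since $0<\sigma'\le\frac14$, we have
$4(\sigma(t)-\sigma(t'))^2\le(\sigma(t)-\sigma(t'))(t-t')$. Apply this to the
arguments of $\sigma$ in the two equations \eqref{eq:residual} and sum over $i$:
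\[
 4\lambda n\|h\|_2^2\le-h^\top(G\alpha-G'\alpha')
 =-h^\top Gh-h^\top(G-G')\alpha' .
\]
Cauchy--Schwarz gives \eqref{eq:energy}. Dropping $h^\top Gh\ge0$ gives
$\|h\|_2\le\|(G-G')\alpha'\|_2/(4\lambda n)$, and \eqref{eq:quarter} follows
from $\|w\|_2\le K_*\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Put
\[
 h:=\widehat\alpha-\alpha,\qquad t:=\frac{\|h\|_2}{\sqrt n},\qquad
 t_0:=\frac{A_\Delta}{8\lambda},\qquad\theta_*:=\max_b\theta_b\le1,
\]
and let $F:=\lambda^2\|\hf-\tf\|_\cH^2=h^\top\hK h/n^2$. The entries of $\hK$
are bounded by $K_*$, so $F\le K_*t^2$. Next apply \eqref{eq:energy} with
$G=\hK$ and $G'=M_n$, divide by $n^2$, and use \eqref{eq:action} with
$\|\alpha\|_\infty\le\theta_*$. This gives
\[
 F\le P(t):=8\lambda\theta_*t_0\,t-4\lambda t^2 .
\]
The parabola $P$ has its maximum at $\theta_*t_0\le t_0$, so
$F\le4\lambda\theta_*^2t_0^2\le4\lambda t_0^2$. If $t\le t_0$, then also
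$F\le K_*t^2\le K_*t_0^2$. If $t>t_0$, then $P$ is decreasing on $[t_0,t]$, and
Proposition~\ref{prop:ideal}(i) gives
\[
 F\le P(t_0)=(8\lambda\theta_*-4\lambda)t_0^2\le K_*t_0^2 .
\]
Hence $F\le\min\{K_*,4\lambda\}t_0^2$, which is \eqref{eq:plugin}. For
\eqref{eq:transfer}, use $|\hf(x)-\tf(x)|\le\sqrt{K_*}\|\hf-\tf\|_\cH$ and, from
\eqref{eq:scores},
\[
 \tf(x)-S_\lambda^{\id}(x)=\frac{\zeta^\top\alpha}{\lambda n}
 =\frac1\lambda\sum_b\hp_by_b\theta_b\bar\zeta_b .\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

We use two classical tail bounds \cite{Hoeffding}, \cite[Chapter 2]{BLM}.

\emph{Chernoff.} Let $\bar B$ be the mean of $N$ i.i.d.\ indicators with
expectation $\mu\le q$. Then $\Pp(\bar B\ge p)\le e^{-ND_{\rm B}(p\|q)}$ for
$p\in[q,1]$, and hence $\Pp(\bar B>U_{\KL}(N,q,u))\le e^{-u}$. Also
$\Pp(\bar B<\mu/2)\le e^{-N\mu/8}$.

\emph{Bernstein.} A sum of independent centered variables, each bounded by $R$
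in absolute value and with total variance at most $\Sigma$, exceeds
$\sqrt{2\Sigma u}+Ru/3$ with probability at most $e^{-u}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Chernoff's bound gives $\Pp(\Erep^c)\le re^{-np_{\min}/8}$. Condition on an
assignment $\tau$ in $\Erep$. For $\tau(i)=b$, the pairs
$(\zeta_i,\mathsf C_{0i})$ are i.i.d., with $|\zeta_i|\le L_*\mathsf C_{0i}$
and $\E\mathsf C_{0i}\le q_{bx}$. By the two tail bounds, outside an event of
conditional probability at most $3re^{-u}\le\delta$,
\begin{equation}\label{eq:event}
 |\bar\zeta_b|\le L_*U_b\quad\text{and}\quad|\bar\zeta_b|\le|\nu_b|+V_b
 \qquad\text{for all }b .
\end{equation}
Assume \eqref{eq:event}. The rest of the proof is deterministic.

Insert the first bound of \eqref{eq:event} into \eqref{eq:transfer}. The score
error is then at most
\[
 \frac{K_*A_\Delta}{8\lambda^2}+\frac{L_*}\lambda\sum_b\hp_b\theta_bU_b
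 \le\min\{B_{\rm cs},B_{\rm deg},B_{\rm bd}\},
\]
because $\theta_b\le1$. Inserting the second bound instead shows that the error
is at most $B_{\rm anova}$.

For $B_{\rm bf}$, use \eqref{eq:scores} to write
\[
 \hf(x)-S_\lambda^{\id}(x)
 =\frac{k_x^\top(\widehat\alpha-\alpha^\circ)}{\lambda n}
 +\frac{m_a^\top(\alpha^\circ-\alpha)}{\lambda n}
 +\frac{\zeta^\top\alpha^\circ}{\lambda n},
\]
and bound the three terms in absolute value. By \eqref{eq:quarter}, the first
is at most $K_*A_\Delta^\circ/(4\lambda^2)$. By \eqref{eq:bias}, and because
$(\sqrt{\hp_c})_c$ is a unit vector,
\[
 \frac{\|(M_n^\circ-M_n)\alpha\|_2}{n^{3/2}}
 \le L_*\Bigl(\sum_b\hp_b\Bigl(\sum_cq_{bc}\hp_c\Bigr)^2\Bigr)^{1/2}
 \le L_*\|Q^{1/2}Q_qQ^{1/2}\|_{\op}.
\]
So \eqref{eq:quarter} bounds the second term by the first summand of
$B_{\rm bias}$. By \eqref{eq:event}, \eqref{eq:bias} and Cauchy--Schwarz, the
third term is at most
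\[
 \frac1\lambda\sum_b\hp_b\theta_b^\circ(V_b+L_*q_{bx})
 \le\frac1\lambda\sum_b\hp_b\theta_b^\circ V_b
 +\frac{L_*}\lambda\Bigl(\sum_b\hp_bq_{bx}^2\Bigr)^{1/2}.
\]
The three bounds add up to at most $B_{\rm bf}$. Thus the error is at most
$B_\lambda^\sharp(x,\delta)$.

Finally, if $\lambda<\lambda_{\varepsilon+s}^{\id}$ and
$B_\lambda^\sharp(x,\delta)\le s$, then Proposition~\ref{prop:ideal}(ii) gives
$y_a\hf(x)\ge y_ag_a-s>\varepsilon$.
\end{proof}

\section{The edge--wedge envelope}\label{app:ew}

Nothing above depends on this appendix. It proves the bound on
$B_\lambda^\sharp$ in \cite[Main Theorem 2]{GB}. We follow their argument, with
Hoeffding's averaging device \cite[Section 5]{Hoeffding} in place of their graph
and hypergraph colorings.

Condition on $\tau$ in $\Erep$ and fix $v>0$. Let $\cT_{bc}$ and $\cT_{bce}$ be
the sets of ordered pairs and triples of distinct training indices with the
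indicated templates. Empty sets are omitted below. Put
$N^{\rm eff}_{bc}:=\min\{n_b,n_c\}$ for $b\ne c$ and
$N^{\rm eff}_{bb}:=\lfloor n_b/2\rfloor$. Put
$N^\wedge_{bce}:=|\cT_{bce}|/(3\Lambda_{bce}+1)$, where $\Lambda_{bce}$ is the
largest number of triples of $\cT_{bce}$ that contain one index. Choose
$q_{bce}\in[\E\mathsf C_{ij}\mathsf C_{il},1]$, where $(i,j,l)\in\cT_{bce}$. Let
$\kappa_{bc}$ be the supremum, over the possible values of $X^{(b)}$, of the
probability of a collision with an independent $X^{(c)}$. Define
\begin{gather*}
 \kappa:=\max_b\sum_c\hp_c\kappa_{bc},\qquad
 \delta_*^\circ:=\max_b|K(x_b,x_b)-N_{bb}^\circ|,\qquad
 \varrho_i:=\sum_{j\ne i}|(M_n^\circ-M_n)_{ij}|,\\
 J:=\Bigl(\sum_{b,c}\frac{|\cT_{bc}|}{n^3}U_{\KL}(N_{bc}^{\rm eff},q_{bc},v)
 +\sum_{b,c,e}\frac{|\cT_{bce}|}{n^3}U_{\KL}(N_{bce}^\wedge,q_{bce},v)\Bigr)^{1/2},\\
 A_{\op}:=\frac{\delta_*}n+L_*\Bigl(\kappa+\sqrt{\frac{2\kappa(v+\log n)}n}
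 +\frac{v+\log n}{3n}\Bigr).
\end{gather*}

\begin{proposition}
With conditional probability at least $1-(r^2+r^3+1)e^{-v}$,
\[
 A_\Delta\le\min\Bigl\{A_{\op},\frac{\delta_*}n+L_*J\Bigr\},\qquad
 A_\Delta^\circ\le\frac{\delta_*^\circ}n+L_*J+\frac{\|\varrho\|_2}{n^{3/2}},\qquad
 \gamma\le\frac{A_{\op}}{4\lambda}.
\]
\end{proposition}

\begin{proof}
Let $\cT$ be one of the sets of pairs or triples. Attach the indicator
$\mathsf C_{ij}$ to a pair $(i,j)$, and $\mathsf C_{ij}\mathsf C_{il}$ to a
triple $(i,j,l)$. Let $\cM\subset\cT$ be a largest family of pairwise disjoint
tuples. For pairs, $|\cM|=N_{bc}^{\rm eff}$. For triples, maximality gives
$|\cT|\le3\Lambda_{bce}|\cM|$, so $|\cM|\ge N_{bce}^\wedge$.

The permutations $\pi$ of the indices that preserve $\tau$ act transitively on
$\cT$. The mean of the indicators over $\cT$ is therefore the average over $\pi$
of their means over $\pi\cM$, and each of these is a mean of $|\cM|$ i.i.d.\
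indicators. Chernoff's bound uses only the moment generating function, so by
Jensen's inequality it holds for the mean over $\cT$ with $N=|\cM|$. The sum of
all the indicators is $\sum_id_i^2$, and $U_{\KL}$ is nonincreasing in $N$.
Hence $\|d\|_2\le n^{3/2}J$, with failure probability at most
$(r^2+r^3)e^{-v}$.

Given $S_i$, the degree $d_i$ is a sum of independent indicators, with mean and
variance at most $n\kappa$. Bernstein's inequality at level $v+\log n$ and a
union bound give $\|\Delta\|_{\op}\le\delta_*+L_*\max_id_i\le nA_{\op}$, with
failure probability at most $e^{-v}$. The three claims now follow from
\eqref{eq:A}, from the row bound
$|((\hK-M_n^\circ)\alpha^\circ)_i|\le\delta_*^\circ+L_*d_i+\varrho_i$, and from
$\gamma\le\|\Delta\|_{\op}/(4\lambda n)$.
\end{proof}

The edge--wedge envelope of~\cite{GB} is obtained by substituting these three
bounds into the certificates, each of which is nondecreasing in $A_\Delta$,
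$A_\Delta^\circ$ and $\gamma$. It therefore dominates
$B_\lambda^\sharp(x,\delta)$ on this event. For $\eta\in(0,1)$ and
$v=\log((r^2+r^3+1)/\eta)$, Theorem~\ref{thm:main} shows that the envelope
bounds the score error with probability at least
$1-re^{-np_{\min}/8}-\delta-\eta$.

\begin{thebibliography}{9}

\bibitem{Boix}
E.~Boix-Adser\`a, O.~Saremi, E.~Abbe, S.~Bengio, E.~Littwin, and J.~Susskind,
\emph{When can transformers reason with abstract symbols?}, ICLR, 2024.
arXiv:2310.09753.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart,
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence},
Oxford University Press, 2013.

\bibitem{CXZ}
A.~Christmann, D.~Xiang, and D.-X.~Zhou,
\emph{Total stability of kernel methods}, arXiv:1709.07625, 2017.

\bibitem{CMT}
C.~Cortes, M.~Mohri, and A.~Talwalkar,
\emph{On the impact of kernel approximation on learning accuracy},
AISTATS, 2010.

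\bibitem{GB}
W.~Guan and J.~Bradic,
\emph{When symbol names should not matter: A logistic theory of fresh-symbol
classification}, arXiv:2605.07120, 2026.

\bibitem{Hoeffding}
W.~Hoeffding,
\emph{Probability inequalities for sums of bounded random variables},
J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{Lazic}
N.~Lazi\'c, L.~Fowl, A.~Gy\"orgy, and C.~Szepesv\'ari,
\emph{To see the unseen: on the generalization ability of transformers in
symbolic reasoning}, arXiv:2604.21632, 2026.

\bibitem{Yang}
T.~Yang, L.~Zhang, R.~Jin, and S.~Zhu,
\emph{Theory of dual-sparse regularized randomized reduction},
arXiv:1504.03991, 2015.

\bibitem{Zhang}
L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang, and S.~Zhu,
\emph{Recovering the optimal solution by dual random projection}, COLT, 2013.
arXiv:1211.3046.

\end{thebibliography}

\end{document}
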